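\documentclass[10pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE \bf A short proof of the equivalence of two definitions of linear port-Hamiltonian DAE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a finite-dimensional linear port-Hamiltonian system, interconnection and dissipation can be specified separately, by a Dirac structure and a resistive structure, or jointly, by a maximally monotone structure. Van der Schaft and Mehrmann proved that the two descriptions are equivalent. This paper gives a shorter and self-contained proof. A maximally monotone structure is made lossless by adding ports that carry away its dissipated power. Maximality then forces every Dirac structure containing this lossless subspace to return the original structure when the new ports are closed by unit resistors. The argument uses no representation of the structure by a monotone map and Lagrange multipliers.
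\end{abstract}

\section{Introduction}
A port-Hamiltonian model describes a physical system by the way it stores, routes and dissipates energy; see e.g.\ \cite{SchJ14}. For linear lumped parameter systems each of these three functions is expressed by a subspace: storage by a Lagrange structure \cite{SchM18}, routing by a Dirac structure $\D$, and dissipation by a resistive structure $\R$. Together they determine a system of differential-algebraic equations (DAE system). A second approach \cite{GerHR21,MehS22} replaces the pair $\D,\R$ by a single maximally monotone structure $\M$.

Settling a conjecture from \cite{MehS22}, van der Schaft and Mehrmann \cite[Proposition 3.9, Corollary 3.10]{SchMeh22} showed that, in finite dimensions, the maximally monotone structures are exactly the compositions $\D\circ\R$, so that the two approaches describe the same systems. Their decomposition of $\M$ has three stages. First, the intersections of $\M$ with the flow and effort spaces are identified as annihilators of its projections. From this, by passing to a quotient and extending a monotone map, one obtains a representation of $\M$ by equations $f=Me-G\lambda$, $G^\top e=0$. Finally, $\D$ and $\R$ are assembled from $G$ and the skew-symmetric and symmetric parts of $M$, after which it remains to verify that $\D$ is a Dirac structure and that $\D\circ\R=\M$. The opposite direction is taken from a composition theorem in \cite{MehS22}. The equivalence is recalled in the recent paper \cite{MehS26}, and representations with multipliers also underlie the conversions to descriptor form in \cite{GerPPS23,FisR26}. We know of no published proof of the decomposition along different lines.

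The present paper removes all three stages. The power dissipated by $\M$ is a sum of squares. Giving each square a port of its own produces a lossless subspace, and \emph{any} Dirac structure $\D$ containing this subspace will do: with $\R$ consisting of unit resistors, $\D\circ\R$ is monotone and contains $\M$, hence equals $\M$. Thus the two maximality conditions, in the definitions of a Dirac structure and of a maximally monotone structure, take the place of both the construction and the verification. The opposite direction is proved by computing one orthogonal companion, so that no result from \cite{SchMeh22} or \cite{MehS22} is needed.

The idea of drawing off losses through extra ports is classical. It is the resistance extraction of network synthesis \cite{Dar39,AndV73}, and in scattering variables it corresponds to the unitary dilation of a contraction \cite{Hal50}. The argument for the opposite direction also uses standard ideas; see Remark \ref{rem:krein}. What is contributed here is the observation that maximality makes it unnecessary to construct the lossless part, or to know anything about the form of $\M$.

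\medskip
\noindent
{\bf Notation} All linear spaces are real and of finite dimension, as in \cite{SchMeh22}. Coordinates on a dual space refer to the dual basis, and $\|\cdot\|$ is the Euclidean norm. Factors of a Cartesian product are reordered without mention.

\section{Systems defined by Dirac and resistive structures}
This section fixes the terminology, which is that of \cite{SchMeh22}, and collects two standard facts.

Let $\F$ be an $n$-dimensional space of flows, $\E=\F^*$ the space of efforts, and $\V=\F\times\E$. The space $\V$ carries the two nondegenerate bilinear forms
\[
\langle (f_1,e_1),(f_2,e_2)\rangle_\pm:=\langle e_1\mid f_2\rangle\pm\langle e_2\mid f_1\rangle .
\]
The \emph{power} of $v=(f,e)$ is $p(v):=\langle e\mid f\rangle=\frac12\langle v,v\rangle_+$. A subspace is \emph{lossless} if $p$ vanishes on it or, equivalently by polarization, if $\langle\cdot,\cdot\rangle_+$ does. The same notation is used for every space of flows and efforts. On a product of such spaces the forms, and hence the powers, are added.

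\begin{definition}
A \emph{Dirac structure} is a maximal lossless subspace. A \emph{Lagrange structure} is a maximal subspace on which $\langle\cdot,\cdot\rangle_-$ vanishes. A \emph{resistive structure} is a Lagrange structure on which $p\geq0$.
\end{definition}

An example of a resistive structure is given by $r\geq 0$ \emph{unit resistors},
\[
\R_r:=\{(a,a)\mid a\in\mR^r\}\subset\mR^r\times\mR^r .
\]
Indeed, $p(a,a)=\|a\|^2$, and $\langle(a,a),(f,e)\rangle_-=a^\top(f-e)$ is zero for all $a$ exactly when $f=e$.

We write $\cS^\perp$ and $\cS^{\perp_-}$ for the orthogonal companions of a subspace $\cS\subset\V$ with respect to $\langle\cdot,\cdot\rangle_+$ and $\langle\cdot,\cdot\rangle_-$. As for every nondegenerate form,
\begin{equation}\label{eq:perp}
\dim\cS+\dim\cS^\perp=2n,\qquad(\cS\cap\cT)^\perp=\cS^\perp+\cT^\perp .
\end{equation}
The next facts are well known, and their proof is included only for completeness.

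\begin{proposition}\label{prop:basic}
(i) If $p\geq0$ on a subspace $\cS\subset\V$, or $p\leq0$ on $\cS$, then $\dim\cS\leq n$.

(ii) Every Dirac structure satisfies $\D^\perp=\D$, and every Lagrange structure satisfies $\cL^{\perp_-}=\cL$.
\end{proposition}
\begin{proof}
(i) Take coordinates. A subspace of dimension greater than $n$ meets each of the two $n$-dimensional subspaces $\{e=f\}$ and $\{e=-f\}$ nontrivially. It therefore contains vectors $v_+=(a,a)$ and $v_-=(b,-b)$ with $\|a\|=\|b\|=1$, and these have power $1$ and $-1$.

(ii) We have $\D\subset\D^\perp$. If the inclusion is strict, then $\dim\D^\perp>n$, so $\D^\perp$ contains vectors $v_\pm$ as above. They are orthogonal, so $v_++v_-\in\D^\perp$ has zero power and, by maximality, lies in $\D$. But $v_+\in\D^\perp$ and $\langle v_+,v_++v_-\rangle_+=2$, a contradiction. For $\cL$, the form $\langle\cdot,\cdot\rangle_-$ is alternating, so it vanishes on $\cL+\mR v$ for each $v\in\cL^{\perp_-}$, and maximality gives $v\in\cL$.
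\end{proof}

\begin{definition}\label{def:one}
Let $\X$ be a state space, and let $\F_R,\F_P$ be spaces of resistive and external flows, with duals $\E_R,\E_P$. Let $\D\subset\X\times\X^*\times\F_R\times\E_R\times\F_P\times\E_P$ be a Dirac structure, $\cL\subset\X\times\X^*$ a Lagrange structure, and $\R\subset\F_R\times\E_R$ a resistive structure. The \emph{port-Hamiltonian DAE system} $(\D,\cL,\R)$ is
\begin{equation}\label{eq:one}
(-\dot x,e,-f_R,e_R,f_P,e_P)\in\D,\qquad(f_R,e_R)\in\R,\qquad(x,e)\in\cL,
\end{equation}
with auxiliary variables $e,f_R,e_R$.
\end{definition}

\section{Systems defined by maximally monotone structures}
The second description has no resistive variables.

\begin{definition}
A subspace $\M\subset\V$ is \emph{monotone} if $p\geq0$ on $\M$. It is a \emph{maximally monotone structure} if, in addition, it is not properly contained in any monotone subspace.
\end{definition}

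\begin{definition}\label{def:two}
Let $\M\subset\X\times\X^*\times\F_P\times\E_P$ be a maximally monotone structure and $\cL\subset\X\times\X^*$ a Lagrange structure. The \emph{port-Hamiltonian DAE system} $(\M,\cL)$ is
\begin{equation}\label{eq:two}
(-\dot x,e,f_P,e_P)\in\M,\qquad(x,e)\in\cL,
\end{equation}
with auxiliary variable $e$.
\end{definition}

To relate the two definitions, put $\W=\F_R\times\E_R$, and for $w=(f_R,e_R)\in\W$ write $\overline w:=(-f_R,e_R)$. The \emph{composition} of a Dirac structure $\D\subset\V\times\W$ and a resistive structure $\R\subset\W$ is the subspace
\[
\D\circ\R:=\{v\in\V\mid (v,\overline w)\in\D\mbox{ for some }w\in\R\}.
\]
For such $v$ and $w$, losslessness of $\D$ gives the power balance
\begin{equation}\label{eq:balance}
p(v)=-p(\overline w)=p(w)\geq0 .
\end{equation}
Thus $\D\circ\R$ is always monotone. It is also maximal.

\begin{proposition}\label{prop:compose}
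For every Dirac structure $\D\subset\V\times\W$ and every resistive structure $\R\subset\W$, the composition $\D\circ\R$ is a maximally monotone structure, of dimension $n$.
\end{proposition}
\begin{proof}
Let $\overline\R=\{\overline w\mid w\in\R\}$. Since $\langle\overline w,w'\rangle_+=\langle w,w'\rangle_-$, Proposition \ref{prop:basic}(ii) gives $\overline\R^{\perp}=\R$, as well as $\D^\perp=\D$. The subspace $\M:=\D\circ\R$ is the projection of $\D\cap(\V\times\overline\R)$ to $\V$. Hence, by \eqref{eq:perp}, each $v\in\M^\perp$ satisfies
\[
(v,0)\in\bigl(\D\cap(\V\times\overline\R)\bigr)^\perp=\D+(\{0\}\times\R).
\]
So $(v,w)\in\D$ for some $w\in\R$, and $p(v)=-p(w)\leq0$. Proposition \ref{prop:basic}(i) now yields $\dim\M^\perp\leq n$, that is, $\dim\M\geq n$. As $\M$ is monotone and no monotone subspace has dimension above $n$, the claim follows.
\end{proof}

We come to the decomposition. Its proof uses neither of the preceding propositions.

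\begin{proposition}\label{prop:decompose}
Let $\M\subset\V$ be a maximally monotone structure, and let $r$ be the rank of the quadratic form $p$ on $\M$. Then $\M=\D\circ\R_r$ for some Dirac structure $\D\subset\V\times\mR^r\times\mR^r$.
\end{proposition}
\begin{proof}
A nonnegative quadratic form of rank $r$ is a sum of $r$ squares of linear forms. So there is a linear map $C:\M\to\mR^r$ with $p(v)=\|Cv\|^2$ for all $v\in\M$. This says that the subspace
\begin{equation}\label{eq:lift}
\N:=\{(v,-Cv,Cv)\mid v\in\M\}
\end{equation}
is lossless. Let $\D$ be a lossless subspace of largest dimension containing $\N$. By definition, $\D$ is a Dirac structure. The composition $\D\circ\R_r$ contains $\M$ by \eqref{eq:lift}, and is monotone by \eqref{eq:balance}. Since $\M$ is maximally monotone, $\D\circ\R_r=\M$.
\end{proof}

The main result of \cite{SchMeh22} follows.

\begin{corollary}\label{cor:main}
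Definitions \ref{def:one} and \ref{def:two} are equivalent. That is, eliminating $f_R,e_R$ from a system $(\D,\cL,\R)$ gives a system $(\M,\cL)$, and every system $(\M,\cL)$ arises in this way, with the same $\X$, $\F_P$ and $\cL$.
\end{corollary}
\begin{proof}
Take $\F=\X\times\F_P$. By the definition of composition, \eqref{eq:one} holds for some $f_R,e_R$ if and only if \eqref{eq:two} holds with $\M=\D\circ\R$. By Propositions \ref{prop:compose} and \ref{prop:decompose}, the subspaces of the form $\D\circ\R$ are exactly the maximally monotone structures.
\end{proof}

\begin{remark}\label{rem:krein}
No novelty is claimed for the method of Proposition \ref{prop:compose}. Testing maximality of a nonnegative subspace by nonpositivity of its orthogonal companion is standard in Krein space theory; see e.g.\ \cite[Theorem 2.1]{CurD26} and the references there. Computing the companion by means of \eqref{eq:perp} is familiar from the composition of Dirac structures and from linear symplectic reduction.
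\end{remark}

\begin{remark}
A way of reducing the number of resistive ports, by factoring the symmetric part of $M$, is described in \cite[Remark 3.11]{SchMeh22}. The number $r$ in Proposition \ref{prop:decompose} is already the least possible. Indeed, let $\M=\D\circ\R$ be any decomposition. Choosing a suitable $w\in\R$ for each vector of a basis of $\M$ gives a linear map $T:\M\to\R$ with $(v,\overline{Tv})\in\D$. Then $p(v)=p(Tv)$ by \eqref{eq:balance}, so $r\leq\dim\R\leq\dim\F_R$.
\end{remark}

\section{A coordinate representation}
The proof of the equivalence is complete. We add that the choice of $\D$ in Proposition \ref{prop:decompose} can be made by a routine matrix computation.

By Propositions \ref{prop:compose} and \ref{prop:decompose}, a maximally monotone structure has dimension $n$. Write it as $\M=\{(Zz,Yz)\mid z\in\mR^n\}$ with $n\times n$ matrices $Z,Y$. In the coordinates $z$, the map $C$ is any $r\times n$ matrix with $Y^\top Z+Z^\top Y=2C^\top C$. Then
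\[
\|(Y+Z)z\|^2=\|Yz\|^2+\|Zz\|^2+2\|Cz\|^2=\|(Y-Z)z\|^2+\|2Cz\|^2 .
\]
Consequently $Y+Z$ is invertible, and
\[
U_1:=\begin{bmatrix}Y-Z\\2C\end{bmatrix}(Y+Z)^{-1}
\]
has orthonormal columns. Complete it to an orthogonal matrix $U=\begin{bmatrix}U_1&U_2\end{bmatrix}$ of order $n+r$, and let $\D$ be the solution space of
\[
\begin{bmatrix}e-f\\e_R-f_R\end{bmatrix}=U\begin{bmatrix}e+f\\e_R+f_R\end{bmatrix}.
\]
Taking norms on both sides shows that $\D$ is lossless. Its dimension is $n+r$, so it is a Dirac structure by Proposition \ref{prop:basic}(i). By the definition of $U_1$ it contains all vectors $(f,e,f_R,e_R)=(Zz,Yz,-Cz,Cz)$, that is, it contains $\N$. Hence $\M=\D\circ\R_r$, as in the proof of Proposition \ref{prop:decompose}. The matrix $U$ is an orthogonal dilation of the contraction $(Y-Z)(Y+Z)^{-1}$, which is the link with \cite{Hal50} mentioned in the introduction.

\section{Conclusions}
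In finite dimensions, the decomposition of a maximally monotone structure into a Dirac structure and a resistive structure needs only the definitions and the fact that a nonnegative quadratic form is a sum of squares. Algebraic constraints require no separate treatment. The representation with Lagrange multipliers in \cite{SchMeh22} keeps its value for deriving descriptor equations and transfer functions, but the equivalence of the two definitions of a linear port-Hamiltonian DAE system does not depend on it.

\end{document}
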